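\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Autonomy through spatial windows]{Algebraic characterization of stable
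autonomy through spatial windows for spatially invariant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{partial differential equations, behaviours, autonomy, spatially
invariant systems, unique continuation, H\"older stability}
\subjclass[2020]{Primary 35B60; Secondary 35E20, 93B07, 93C20}

\begin{abstract}
A theorem of Sasane decides when the spatially periodic solutions of a constant
coefficient system $M(\partial_x,\partial_t)w=0$ on $\mR^{d+1}$ are determined by
their whole past. We extend it to observations of the past on an arbitrarily small
open set in space, and to observations on an arbitrarily small open set in
space-time. For every polynomial matrix $M$ and every lattice of periods, we give a
necessary and sufficient condition for all such observations to determine each
Fourier mode of a smooth solution with H\"older stability of every exponent less
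than $1$. The condition is algebraic, and involves only the restrictions of $M$ to
lines of the dual lattice. It implies uniqueness for distributional solutions. It is
equivalent to uniqueness for systems with homogeneous minors and for scalar
equations $\partial_tw=a(\partial_x)w$, although not for all systems.
\end{abstract}

\maketitle

\section{Introduction}

Let $M\in(\mC[\xi_1,\dots,\xi_d,\tau])^{m\times n}$, and let
$\mA=\{\mathbf{a}_1,\dots,\mathbf{a}_d\}$ be a basis of $\mR^d$. We study the
distributions $w\in(\mathcal{D}'(\mR^{d+1}))^n$ which have each $\mathbf{a}_j$ as a
period in the variable $x$, and which solve
\begin{equation}\label{system}
M\left(\frac{\partial}{\partial x_1},\cdots,\frac{\partial}{\partial x_d},
\frac{\partial}{\partial t}\right)w=0.
\end{equation}
In the terminology of \cite{PolWil}, they form a {\em behaviour}, which we denote by
$\fB$. Its elements are defined for all times, and their growth in time is
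unrestricted. The matrix $M$ need not be square, and no Cauchy problem is assumed to
be well posed.

Let $A$ be the matrix with rows $\mathbf{a}_1^\top,\dots,\mathbf{a}_d^\top$, and let
$\Lambda:=A^{-1}\mZ^d$ be the dual lattice. A smooth $w\in\fB$ has an expansion
$$
w(x,t)=\sum_{\bv\in\Lambda}w_{\bv}(t)e^{2\pi i\bv\cdot x},
$$
and we call the $w_{\bv}$ its {\em modes}. Throughout, ``minor'' means $n\times n$
minor, and $f^\circ$ denotes the principal part of a nonzero polynomial $f$, that
is, its homogeneous part of highest total degree.

\subsection{Autonomy}

The behaviour is {\em autonomous} if none of its nonzero elements vanishes on
$\mR^d\times(-\infty,0)$. Our starting point is \cite[Theorem~1.3]{Sas1}.

\begin{proposition}[Sasane]\label{sasane}
$\fB$ is autonomous if and only if every $\bv\in\Lambda$ satisfies
\begin{equation}\label{rank}
\max_{\tau\in\mC}\ \rank M(2\pi i\bv,\tau)=n.
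\end{equation}
\end{proposition}

A counterpart for scalar equations and spatially tempered solutions was obtained
later in \cite{Sas2}. Both results assume that the past is known at every point of
space. For Proposition~\ref{sasane} this means that the past of each mode is known,
so that the question splits into questions about ordinary differential equations.

We ask when it suffices to know the past on a small open set $\omega\subset\mR^d$.
Now the modes cannot be read off one at a time. Holmgren's theorem
\cite[Theorem~8.6.8]{Hor} gives uniqueness for a scalar equation if every
characteristic hyperplane meets the observed set, but it makes no use of
periodicity. We shall see that for periodic solutions, only lines of the lattice
$\Lambda$ have to be tested.

\subsection{Autonomy through windows}

Fix a linear subspace $V$ of $\mR^d$. A {\em $V$-window} is a nonempty open set
$\omega\subset\mR^d$ with $\omega+V=\omega$. The main case is $V=\{0\}$, when every
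nonempty open set is a window. For $V=\mR^d$ the only window is $\mR^d$, as in
Proposition~\ref{sasane}.

\begin{definition}
Let $\omega$ be a window and $I$ an open interval. We say that $\omega\times I$
{\em determines} $\fB$ if no nonzero $w\in\fB$ vanishes on $\omega\times I$. We say
that it {\em stably determines the modes} if for every $\bv\in\Lambda$, every
$\alpha\in(0,1)$ and every compact interval $J_0$, there are compact intervals
$J_1\subset I$ and $J_2\subset\mR$, and a constant $C$, such that all smooth
$w\in\fB$ satisfy
\begin{equation}\label{stable}
\sup_{J_0}|w_{\bv}|\le C\Big(\sup_{\omega\times J_1}|w|\Big)^{\alpha}
\Big(\sup_{\mR^d\times J_2}|w|\Big)^{1-\alpha}.
\end{equation}
\end{definition}

We treat two kinds of observation together. Each is described by a family $\calI$ of
time intervals, and has an associated set $\calC\subset\mC$:
\begin{itemize}
\item[(P)] {\em the past}: $\calI$ consists of the half-lines $(-\infty,T)$,
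$T\in\mR$, and $\calC=\{0\}$;
\item[(S)] {\em short times}: $\calI$ consists of the nonempty bounded open
intervals, and $\calC=i\mR$.
\end{itemize}
For $\bv\in\Lambda$ satisfying \eqref{rank} and $\bu\in\Lambda\setminus\{0\}$, define
the nonzero polynomial
$$
g_{\bv,\bu}(s,\tau):=\textrm{a greatest common divisor in $\mC[s,\tau]$ of the minors
of }M(2\pi i(\bv+s\bu),\tau).
$$
Our first main result is the following.

\begin{theorem}\label{main}
Let $M$, $\mA$ and $V$ be arbitrary. In either of the cases {\em (P)} and {\em (S)},
consider the following statements:
\begin{enumerate}
\item For every $V$-window $\omega$ and every $I\in\calI$, the set $\omega\times I$
stably determines the modes.
\item Every $\bv\in\Lambda$ satisfies \eqref{rank}, and also
\begin{equation}\label{line}
g_{\bv,\bu}^\circ(1,c)\neq0\quad\textrm{for all nonzero }\bu\in\Lambda\cap V^\perp
\textrm{ and all }c\in\calC.
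\end{equation}
\item For every $V$-window $\omega$ and every $I\in\calI$, the set $\omega\times I$
determines $\fB$.
\end{enumerate}
Then $(1)\Leftrightarrow(2)\Rightarrow(3)$. All three statements are equivalent under
any one of the following additional assumptions:
\begin{itemize}
\item[(a)] $V=\mR^d$;
\item[(b)] every minor of $M$ is a homogeneous polynomial;
\item[(c)] some minor of $M$ is a nonzero constant times a product of factors
$\tau-a_j(\xi)$, with $a_j\in\mC[\xi_1,\dots,\xi_d]$.
\end{itemize}
\end{theorem}

For $V=\mR^d$ the condition \eqref{line} is void, and so Theorem~\ref{main} contains
Proposition~\ref{sasane}. In case (P), \eqref{line} says that
$\deg g_{\bv,\bu}(s,\tau)=\deg g_{\bv,\bu}(s,0)$. In case (S) with $V=\{0\}$,
statement (3) is unique continuation from every nonempty open subset of $\mR^{d+1}$.
The implication $(3)\Rightarrow(2)$ is false for general $M$
(Example~\ref{ex_unstable}), and in case (S) one cannot in general take $\alpha=1$
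(Example~\ref{ex_CR}).

\begin{remark}\label{earlier}
Observation from arbitrary open subsets of a torus has been studied mainly for
particular conservative equations. Connes \cite{Con} treated eigenfunctions of the
Laplacian. Jaffard \cite{Jaf} and Komornik \cite{Kom} treated plate and Schr\"odinger
equations, using Kahane's theory of lacunary series \cite{Kah}. For later
developments on the Schr\"odinger equation, see \cite{AnaMac}, \cite{BurZhu},
\cite{LeBYu}. For their equations, these works prove $L^2$ observability
inequalities, which are uniform in the frequency, and we do not improve those.
The estimate \eqref{stable} is not claimed to be uniform in $\bv$, but we
characterize it for all constant coefficient systems.
\end{remark}

\subsection{Almost every lattice}

Condition (2) consists of countably many tests. For almost every lattice, two tests
suffice.

\begin{theorem}\label{generic}
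Let $V=\{0\}$, and let $\Delta\in\mC[\xi_1,\dots,\xi_d,\tau]$ be a greatest common
divisor of the minors of $M$. In either of the cases {\em (P)} and {\em (S)}, the
following are equivalent:
\begin{itemize}
\item[(i)] Statement $(1)$ of Theorem~\ref{main} holds for some basis $\mA$.
\item[(ii)] It holds for Lebesgue almost every basis $\mA$.
\item[(iii)] $\max_{\tau\in\mC}\rank M(0,\tau)=n$, and
$\{\eta\in\mR^d:\Delta^\circ(i\eta,c)=0\textrm{ for some }c\in\calC\}$ has empty
interior.
\end{itemize}
\end{theorem}

In case (P), the second condition in (iii) reads $\deg\Delta=\deg\Delta(\xi,0)$. So
when it holds, for almost every lattice, autonomy already implies that the past on
any nonempty open set determines the solution.

\section{Preliminary lemmas}

\subsection{An algebraic lemma}

The first lemma passes from lines to subspaces. Here $\calC$ is $\{0\}$ or $i\mR$.

\begin{lemma}\label{algebra}
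Let $P\in(\mC[\eta_1,\dots,\eta_r,\tau])^{m\times n}$, where $r\ge1$, and suppose that
$P(0,\tau)$ has a nonzero minor. Let $\Delta$ be a greatest common divisor of the
minors of $P$, and put
$$
\Sigma:=\{\eta\in\mR^r:\Delta^\circ(\eta,c)=0\textrm{ for some }c\in\calC\}.
$$
\begin{itemize}
\item[(A)] Suppose that for each nonzero $l$ in a lattice of rank $r$ in $\mR^r$, a
greatest common divisor $g_l$ of the minors of $P(sl,\tau)$ satisfies
$g_l^\circ(1,c)\ne0$ for all $c\in\calC$. Then $\Sigma$ has empty interior.
\item[(B)] If $\Sigma$ has empty interior, then there are a nonzero $p$ in the ideal
generated by the minors of $P$, and a nonzero real homogeneous polynomial $q$ of
positive degree, such that $p^\circ(\eta,c)\ne0$ whenever $\eta\in\mR^r$,
$q(\eta)\neq0$ and $c\in\calC$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\Sigma$ is invariant under multiplication by nonzero reals. So is
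$\Sigma_0:=\{\eta\in\mR^r:\Delta^\circ(\eta,\cdot)\equiv0\}$, which is a proper
algebraic subset of $\mR^r$.

(A) Let $l\notin\Sigma_0$ be a nonzero lattice vector. The polynomial
$\Delta(sl,\tau)$ divides $g_l$ and has principal part $\Delta^\circ(sl,\tau)$. Hence
$\Delta^\circ(sl,\tau)$ divides $g_l^\circ$, and $l\notin\Sigma$. The nonzero real
multiples of such vectors $l$ are dense in $\mR^r$.

(B) By the Tarski--Seidenberg theorem, $\Sigma$ is semialgebraic. Having empty
interior, it lies in the zero set of a nonzero real polynomial
\cite[Chapter~2]{BCR}. By the scaling invariance, a nonzero homogeneous component
$q_1$ of this polynomial also vanishes on $\Sigma$. The quotients of the minors by
$\Delta$ have no common factor in $\mC[\eta,\tau]$, and so by Gauss's lemma they have
none in $\mC(\eta)[\tau]$. Clearing denominators in a B\'ezout identity gives a
nonzero $\rho\in\mC[\eta]$ such that $p:=\rho\Delta$ lies in the ideal of the minors.
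Take $q(\eta):=|\eta|^2|\rho^\circ(\eta)|^2q_1(\eta)$.
\end{proof}

\subsection{Filtering in time}

For a complex measure $\mu$ with compact support, $\|\mu\|$ is its total variation,
and $\widehat\mu(k):=\int e^{-ik\cdot y}d\mu(y)$. The letter $h$ always denotes a
large positive integer.

We use the classical cutoffs made by repeated convolution; see \cite[\S1.3]{Hor}. For
$r>0$, let $\psi_{h,r}$ be the $h$-fold convolution power of the uniform probability
measure on $[-r/h,r/h]^d$. It is a probability measure supported in $[-r,r]^d$, and
\begin{equation}\label{psi}
|\widehat\psi_{h,r}(k)|\le\bigg(\frac{h\sqrt d}{r|k|}\bigg)^{h},\qquad
\|\partial^\beta\psi_{h,r}\|\le(h/r)^{|\beta|}\quad\textrm{for }|\beta|\le h.
\end{equation}
Indeed, $\widehat\psi_{h,r}(k)=\prod_j\big(\sin(rk_j/h)/(rk_j/h)\big)^h$, and the
derivatives can be placed on distinct convolution factors. We write $\chi_{h,T}$ for
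the measure $\psi_{h,T}$ in dimension one.

The next estimate does not depend on the distances between the zeros of $f$.

\begin{lemma}\label{time}
Let $0<T\le R$. Let $f\in\mC[\tau]$ be nonzero, of degree at most $N$, and suppose
that each zero $\tau$ of $f$ satisfies $|\tau|\ge eh/T$ or $(R-T)|\re\tau|\ge h$. Then
every solution $u:\mR\to\mC^n$ of $f(d/dt)u=0$ satisfies
$$
|(\chi_{h,T}^{*N}*u)(t)|\le2^Ne^{-h}\sup_{|t'-t|\le NR}|u(t')|.
$$
\end{lemma}

\begin{proof}
Write $\chi=\chi_{h,T}$, and denote the Laplace transform by a tilde. Then
$$
|\widetilde\chi(\tau)|=\bigg|\frac{\sinh(T\tau/h)}{T\tau/h}\bigg|^h
\le e^{T|\re\tau|}\min\bigg\{1,\Big(\frac h{T|\tau|}\Big)^h\bigg\}.
$$
Let $\tau_1,\dots,\tau_{N'}$ be the zeros of $f$, repeated according to multiplicity.
(If there are none, then $u=0$.) Choose $t_j\in\{-R,R\}$ with
$t_j\re\tau_j=-R|\re\tau_j|$, and put
$\nu_j:=\widetilde\chi(\tau_j)e^{t_j\tau_j}\delta_{t_j}$. Then $\|\nu_j\|\le e^{-h}$ and
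$\widetilde\nu_j(\tau_j)=\widetilde\chi(\tau_j)$. Hence the Laplace transform of
$$
(\chi-\nu_1)*\cdots*(\chi-\nu_{N'})*\chi^{*(N-N')}
$$
is divisible by $f$, and convolution with this measure annihilates $u$. Expand the
product. One term is $\chi^{*N}$. There are fewer than $2^N$ others, each supported in
$[-NR,NR]$ and of norm at most $e^{-h}$.
\end{proof}

\subsection{Filtering in space}

\begin{definition}
A sequence $(S_h)$ of subsets of $\mZ^d$ is {\em $\epsilon$-removable} if for all
large $h$ there is a measure $\mu_h$, supported in $\{y\in\mR^d:|y|\le\epsilon\}$,
such that
$$
\widehat\mu_h(0)=1,\qquad\|\mu_h\|\le e^{\epsilon h},\qquad
|\widehat\mu_h(k)|\le e^{(\epsilon-1)h}\quad\textrm{for }k\in S_h.
$$
\end{definition}

Convolving the measures gives the {\em union rule}: if $(S_h)$ is $\epsilon$-removable
and $(S_h')$ is $\epsilon'$-removable, then $(S_h\cup S'_h)$ is
$(\epsilon+\epsilon')$-removable. This way of handling unions, and the following
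standard lemma of Ingham type, go back to Kahane \cite{Kah}.

\begin{lemma}\label{ingham}
Given $D\ge1$ and $\epsilon>0$, there is an $R>0$ with the following property. If
$Y\subset\mR^D$ is finite, contains $0$, and has all mutual distances at least $R$,
then there is a measure $\nu$, supported in the ball of radius $\epsilon$ about $0$,
with $\|\nu\|\le2$, $\widehat\nu(0)=1$, and $\widehat\nu=0$ on $Y\setminus\{0\}$.
\end{lemma}

\begin{proof}
Take a smooth $\phi\ge0$ supported in this ball, with integral $1$. Since
$\widehat\phi$ decreases rapidly, for large $R$ we have
$\sum_{\lambda'\in Y\setminus\{\lambda\}}|\widehat\phi(\lambda'-\lambda)|\le1/2$ for
all such $Y$ and all $\lambda\in Y$. So the matrix $[\widehat\phi(\lambda'-\lambda)]$
has an inverse of norm at most $2$ on $\ell^1(Y)$. Let $(c_\lambda)$ be the column of
the inverse indexed by $0$, and take
$d\nu=\phi(y)\sum_\lambda c_\lambda e^{i\lambda\cdot y}dy$.
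\end{proof}

By a {\em cone} we mean the common zero set in $\mR^d$, possibly empty, of a family
of real homogeneous polynomials. A subspace of $\mR^d$ is {\em rational} if it is
spanned by integer vectors; this includes $\{0\}$.

The next lemma is the central step. Splitting off a well separated set of frequencies
and treating the rest by induction is familiar from the works in
Remark~\ref{earlier}. Here, however, the sets contain balls of radius proportional to
$h$, so they are far from separated. We separate them by using the equations of the
cone as additional coordinates.

\begin{lemma}\label{cone}
Let $Z$ be a cone, $0<\epsilon<1$ and $L>0$. Then there are $\theta>0$ and finitely
many rational subspaces $H_j\subset Z$ such that the sets
$$
\Big\{k\in\mZ^d\setminus\bigcup_jH_j:\ |k|\le Lh,\ \dist(k,Z)\le\theta h\Big\}
$$
form an $\epsilon$-removable sequence.
\end{lemma}

\begin{proof}
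The cases $Z=\emptyset$ and $Z=\mR^d$ are trivial, and we exclude them. By Hilbert's
basis theorem, descending chains of cones terminate. So we may assume that the lemma
holds for all cones properly contained in $Z$.

\smallskip
\noindent{\em Step 1: smaller cones.} Let $H$ be the span of all $l\in\mZ^d$ with
$Z+\mR l=Z$. Then $H$ is rational, $Z+H=Z$ and $H\subset Z$. Let $\Pi$ be the
orthogonal projection onto $H^\perp$. As $H$ is rational, $\Pi\mZ^d$ is discrete.

If a polynomial vanishing on $Z$ is expanded in the coordinates along $H$, then all
its coefficients vanish on $Z$. Hence the ideal of real polynomials vanishing on $Z$
has homogeneous generators $q_1,\dots,q_{d'}$, of positive degree, with
$q_j=q_j\circ\Pi$. Put $\bq:=(q_1,\dots,q_{d'})$. Let $R$ be given by
Lemma~\ref{ingham} for the dimension $d+d'$ and the radius $\epsilon/4$. For $l$ in
the finite set $E:=\{l\in\Pi\mZ^d:0<|l|<R\}$, define the cone
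$$
Z_l:=\{\eta\in Z:\partial_l\bq(\eta)=0\},
$$
where $\partial_l$ is the derivative along $l$.

We claim that $Z_l\ne Z$. Otherwise $\partial_l$ would preserve the ideal of $Z$, and
Taylor's formula would give $Z+\mR l=Z$. Writing $l=\Pi l'$ with $l'\in\mZ^d$, we
would get $Z+\mR l'=Z$. Then $l'\in H$ and $l=0$, a contradiction.

Apply the induction hypothesis to each $Z_l$, with $\epsilon/(2|E|)$ in place of
$\epsilon$. Let $\theta_1$ be the least of the resulting numbers $\theta$ (and
$\theta_1=1$ if $E$ is empty). The $H_j$ will be all the resulting subspaces, together
with $H$. By the union rule, it remains to find $\theta$ such that the sets
$$
S_h:=\{k\in\mZ^d\setminus H:\ |k|\le Lh,\ \dist(k,Z)\le\theta h,\
\dist(k,Z_l)\ge\theta_1h\textrm{ for all }l\in E\}
$$
form an $\epsilon/2$-removable sequence.

\smallskip
\noindent{\em Step 2: separation.} By compactness there is a $\gamma>0$ such that
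$|\partial_l\bq(\eta)|\ge\gamma$ whenever $l\in E$, $|\eta|\le L$,
$\dist(\eta,Z)\le\gamma$ and $\dist(\eta,Z_l)\ge\theta_1$. Let $\theta\le\gamma$, put
$K:=2R/\gamma$, and define
$$
\lambda(k):=\big(\Pi k,\ Kh\,\bq(k/h)\big)\in\mR^{d+d'}.
$$
This depends only on $\Pi k$. Also $\lambda(0)=0$, and $\lambda(k)\ne0$ for
$k\in S_h$. Let $k\in S_h$ and $k'\in\mZ^d$, with $l:=\Pi k'-\Pi k\neq0$. Either
$|l|\ge R$, or else $l\in E$ and
$$
Kh\,|\bq(k'/h)-\bq(k/h)|=K|\partial_l\bq(k/h)|+O(1/h)\ge R
$$
for large $h$, uniformly in $k$. So Lemma~\ref{ingham} applies to
$\{0\}\cup\lambda(S_h)$. It gives a measure $\nu_h$ on $\mR^d\times\mR^{d'}$, supported
in the ball of radius $\epsilon/4$, with $\|\nu_h\|\le2$, $\widehat\nu_h(0)=1$ and
\begin{equation}\label{vanish}
\int e^{-ik\cdot\Pi y}\,e^{-iKh\,z\cdot\bq(k/h)}\,d\nu_h(y,z)=0
\qquad\textrm{for }k\in S_h.
\end{equation}

\smallskip
\noindent{\em Step 3: return to $\mR^d$.} We replace the second exponential in
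\eqref{vanish} by a Taylor polynomial, which is the symbol of a differential
operator. Let $r:=\epsilon/(4\sqrt d)$ and $0<\delta\le1/\max_j\deg q_j$, and define
$\mu_h$ by
$$
\widehat\mu_h(k):=\widehat\psi_{h,r}(k)\int e^{-ik\cdot\Pi y}
\sum_{0\le j\le\delta h}\frac{\big(-iKh\,z\cdot\bq(k/h)\big)^j}{j!}\,d\nu_h(y,z),
\qquad k\in\mR^d.
$$
Then $\widehat\mu_h(0)=1$, and $\mu_h$ is supported in the ball of radius
$\epsilon/2$. By \eqref{psi}, for $|z|\le1$ and $j\le\delta h$, the function
$(Kz\cdot\bq(k/h))^j\widehat\psi_{h,r}(k)$ is the Fourier transform of a measure of
norm at most $B^j$. Here $B\ge1$ depends only on $K$, $\bq$ and $r$. Hence
$$
\|\mu_h\|\le2\sum_{j\le\delta h}\Big(\frac B\delta\Big)^j\frac{(\delta h)^j}{j!}
\le2\Big(\frac{eB}\delta\Big)^{\delta h}.
$$
Fix $\delta$ so small that $\delta\log(eB/\delta)<\epsilon/2$. Then
$\|\mu_h\|\le e^{\epsilon h/2}$ for large $h$.

None of $K$, $B$, $\delta$ depends on $\theta$, which we choose last. Since $\bq$
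vanishes on $Z$, we have $K|\bq(k/h)|\le B'\theta$ for $k\in S_h$, with $B'$ independent
of $\theta\le\gamma$ and $h$. Choose $\theta$ with $eB'\theta/\delta\le e^{-1/\delta}$,
and let $J:=\lfloor\delta h\rfloor+1$. By \eqref{vanish} and Taylor's formula, for
$k\in S_h$,
$$
|\widehat\mu_h(k)|\le2\,\frac{(B'\theta h)^J}{J!}
\le2\Big(\frac{eB'\theta}{\delta}\Big)^{J}\le2e^{-h}.
$$
For large $h$ this is at most $e^{(\epsilon/2-1)h}$.
\end{proof}

\section{Proof of Theorem~\ref{main}}

We first describe why (2) is sufficient. To recover one mode, we convolve $w$ with a
measure of small spatial support which makes all the other modes exponentially small.
Lemma~\ref{time} deals with the frequencies away from a certain cone.
Lemma~\ref{cone} deals with those near the cone, except on finitely many rational
subspaces. On each of these we restrict the system and repeat the argument. The norm
of the resulting measure grows at an arbitrarily small exponential rate, and this is
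why every exponent $\alpha<1$ is reached.

The following normalization at a given $\bv\in\Lambda$ will be used in both
directions. Multiply $w$ by $e^{-2\pi i\bv\cdot x}$, and use the variable
$y=2\pi(A^\top)^{-1}x$. We keep the names $w$, $V$ and $\omega$. The smooth solutions
become the smooth functions $w=\sum_{k\in\mZ^d}w_k(t)e^{ik\cdot y}$ with
$$
P(k,d/dt)\,w_k=0,\qquad\textrm{where }P(k,\tau):=M(2\pi i(\bv+A^{-1}k),\tau).
$$
The mode $w_{\bv}$ becomes $w_0$, and $\Lambda\cap V^\perp$ becomes
$\Gamma:=\mZ^d\cap V^\perp$. For $l=A\bu$, the polynomial $g_{\bv,\bu}$ is a greatest
common divisor of the minors of $P(sl,\tau)$.

\begin{proof}[Proof of Theorem~\ref{main}]
{\bf (2) $\Rightarrow$ (1)}: Fix $\bv$, and normalize at $\bv$. For $L\ge1$ and
$0<\kappa\le1$, put
\begin{align*}
G_\kappa&:=\{\zeta\in\mC:\ |\zeta|\le L,\ \dist(\zeta,\calC)\le\kappa\},\\
S_h(\kappa)&:=\{k\in\Gamma:\ 0<|k|\le Lh,\ \rank P(k,h\zeta)<n
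\textrm{ for some }\zeta\in G_\kappa\}.
\end{align*}
These sets shrink as $\kappa$ decreases.

\smallskip
\noindent{\em Step 1: for every $L\ge1$ and $\epsilon\in(0,1)$, there is a $\kappa$
such that $(S_h(\kappa))$ is $\epsilon$-removable.}

We prove this for $(S_h(\kappa)\cap H)$, where $H$ is any rational subspace of the
span of $\Gamma$, by induction on $\dim H$. For $H=\{0\}$ the sets are empty.
Otherwise, by \eqref{rank} and \eqref{line}, both parts of Lemma~\ref{algebra} apply
to the restriction of $P$ to $H$, with the lattice $H\cap\mZ^d\subset\Gamma$. Let $p$
and $q$ be the resulting polynomials. The set $Z:=\{\eta\in H:q(\eta)=0\}$ is a cone
properly contained in $H$. Apply Lemma~\ref{cone} to $Z$, with $\epsilon/2$, to get
$\theta$ and the subspaces $H_j$. These are proper subspaces of $H$.

The polynomial $p^\circ$ has no zeros on the compact set
$$
\{\eta\in H:\ |\eta|\le L,\ \dist(\eta,Z)\ge\theta\}\times G_\kappa
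$$
when $\kappa=0$, and hence also when $\kappa>0$ is small. On this set,
$h^{-\deg p}p(h\eta,h\zeta)\to p^\circ(\eta,\zeta)$ uniformly. Moreover $p$ vanishes
wherever the restriction of $P$ has rank less than $n$. So for small $\kappa$ and
large $h$, every $k\in S_h(\kappa)\cap H$ has $\dist(k,Z)<\theta h$. Thus the parts of
the sets $S_h(\kappa)\cap H$ outside $\bigcup_jH_j$ form an $\epsilon/2$-removable
sequence. Divide the remaining $\epsilon/2$ among the $H_j$, apply the induction
hypothesis to each, and take the least $\kappa$. The union rule completes the step.

\smallskip
\noindent{\em Step 2: choice of parameters.} Let $\omega$, $I$, $\alpha$ and $J_0$ be
given. Choose $y_0\in\omega$ and $\epsilon>0$ such that $2\epsilon\le1-\alpha$ and the
closed ball of radius $2\epsilon$ about $y_0$ lies in $\omega$. Put
$r:=\epsilon/\sqrt d$. Let $N\ge1$ bound the degrees of the minors of $P$. We choose
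$L$, $\kappa$, $T$, $R$ and a compact interval $J$ of positive length, with
$$
J_1:=J+[-NT,NT]\subset I,
$$
in the following order.
\begin{itemize}
\item In case (P), let $L:=e\sqrt d/r$, take $\kappa$ from Step 1, and put
$T=R:=e/\kappa$. Then take $J$ far enough to the left.
\item In case (S), first choose $J$ and $T$. Let $L:=\max\{e\sqrt d/r,\ e/T\}$, take
$\kappa$ from Step 1, and put $R:=T+1/\kappa$.
\end{itemize}
Put $J_2:=J+[-NR,NR]$, and let $\mu_h$ be the measures given by Step 1.

Let $f_k\in\mC[\tau]$ be a greatest common divisor of the minors of $P(k,\tau)$. For a
smooth solution $w$, Cramer's rule shows that each of these minors annihilates $w_k$,
and so $f_k(d/dt)w_k=0$. If $k\in\Gamma\setminus S_h(\kappa)$ and $0<|k|\le Lh$, then
$f_k$ has no zeros in $hG_\kappa$. By our choices, it then satisfies the hypotheses of
Lemma~\ref{time}.

\smallskip
\noindent{\em Step 3: the estimate.} Let $w$ be a smooth solution. The averages of its
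translates over larger and larger balls of $V$ converge to
$\sum_{k\in\Gamma}w_k(t)e^{ik\cdot y}$. Since $\omega+V=\omega$, replacing $w$ by this
sum increases neither of the suprema on the right of \eqref{stable}. So we may assume
that $w_k=0$ for $k\notin\Gamma$. Put
$$
K_1:=\sup_{\omega\times J_1}|w|,\qquad K_2:=\sup_{\mR^d\times J_2}|w|,\qquad
\sigma_h:=\chi_{h,T}^{*N}.
$$
Then $K_1\le K_2$, and $|w_k|\le K_2$ on $J_2$. Convolve $w$ with $\mu_h*\psi_{h,r}$ in
$y$ and with $\sigma_h$ in $t$, and evaluate at $(y_0,t)$, where $t\in J$. This gives
$$
\Big|\sum_{k\in\Gamma}\widehat\mu_h(k)\,\widehat\psi_{h,r}(k)\,e^{ik\cdot y_0}\,
(\sigma_h*w_k)(t)\Big|\le e^{\epsilon h}K_1.
$$
The term $k=0$ is $(\sigma_h*w_0)(t)$. For large $h$, the other terms are bounded as
follows:
\begin{itemize}
\item by $e^{(\epsilon-1)h}K_2$ if $k\in S_h(\kappa)$, by the choice of $\mu_h$;
\item by $2^Ne^{(\epsilon-1)h}K_2$ for the other $k$ with $0<|k|\le Lh$, by
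Lemma~\ref{time};
\item by $e^{(\epsilon-1)h}(Lh/|k|)^{d+1}K_2$ if $|k|>Lh$, by \eqref{psi}.
\end{itemize}
Their sum is therefore at most $Ch^de^{(\epsilon-1)h}K_2$.

By \eqref{rank}, $f_0\ne0$. So $w_0$ lies in a fixed finite dimensional translation
invariant space of analytic functions, on which $\sup_J|\cdot|$ is a norm. The
probability measures $\sigma_h$ have mean $0$, variance $O(1/h)$, and support in a
fixed interval. Hence convolution with $\sigma_h$ tends to the identity on this space.
Consequently there are $C$ and $h_0$, independent of $w$, such that
$$
\sup_{J_0}|w_0|\le C\big(e^{\epsilon h}K_1+e^{(2\epsilon-1)h}K_2\big)
\qquad\textrm{for all }h\ge h_0.
$$
If $K_1=0$, let $h\to\infty$. Otherwise take $h=h_0+\lceil\log(K_2/K_1)\rceil$. We
obtain
$\sup_{J_0}|w_0|\le C'K_1^{1-2\epsilon}K_2^{2\epsilon}\le C'K_1^\alpha K_2^{1-\alpha}$,
which is \eqref{stable}.

\bigskip
\noindent{\bf (1) $\Rightarrow$ (3)}: Let $w\in\fB$ vanish on $\omega\times I$. Its
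convolution with a mollifier of sufficiently small support is a smooth element of
$\fB$, vanishing on $\omega'\times I'$ for some $V$-window $\omega'$ and some
$I'\in\calI$. By \eqref{stable}, all modes of this convolution are zero. Letting the
mollifier tend to the Dirac measure gives $w=0$.

\bigskip
\noindent{\bf (1) $\Rightarrow$ (2)}: Suppose first that \eqref{rank} fails at some
$\bv$. We argue as in \cite{Sas1}. There is a nonzero $\bn\in(\mC[\tau])^n$ with
$M(2\pi i\bv,\tau)\bn(\tau)=0$. If $\phi$ is a nonzero test function supported outside
$I$, then $e^{2\pi i\bv\cdot x}\bn(d/dt)\phi$ is a nonzero smooth solution vanishing on
$\mR^d\times I$. So both (1) and (3) fail.

Now suppose that \eqref{rank} holds everywhere, but that $g^\circ_{\bv,\bu}(1,c)=0$ for
some $\bv$, some nonzero $\bu\in\Lambda\cap V^\perp$ and some $c\in\calC$. Normalize at
$\bv$, and put $l:=A\bu\in\Gamma$. Then
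$$
\omega:=\{y:|l\cdot y-\pi|<1\}
$$
is a $V$-window. Choose $I\in\calI$ such that $|ct|\le1$ on $I$; in case (P) we have
$c=0$. We shall construct solutions which violate \eqref{stable} on $\omega\times I$.
Like H\"ormander's null solutions \cite[Theorem~8.6.7]{Hor}, they come from a branch at
infinity of an algebraic curve. Here the other branches have to be controlled as well.

\smallskip
\noindent{\em Step 1: the curve.} Some irreducible factor $f$ of $g_{\bv,\bu}$ has
$f^\circ(1,c)=0$. Let $X$ be the compact Riemann surface normalizing the projective
closure of $\{f=0\}$; see \cite{Gri}. We regard $s$ and $\tau$ as meromorphic functions
on $X$. Since $f^\circ(1,c)=0$, there is a pole $O\in X$ of $s$ at which $\tau/s$ takes
the value $c$. Let $Q_1,Q_2,\dots$ be the finitely many other poles of $s$ or $\tau$, if
there are any.

All minors of $P(sl,\tau)$ vanish on $X$. So there is an $\bn\in(\mC[s,\tau])^n$, not
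identically zero on $X$, with $P(sl,\tau)\bn=0$ on $X$. By the Riemann--Roch theorem,
there is a nonconstant meromorphic function $b$ on $X$ whose only pole is $O$ and which
vanishes at every $Q_i$. Put
$$
F_h(Q,t):=b(Q)^h\,\bn(Q)\,e^{t\tau(Q)}.
$$
Fix a small closed coordinate disc $U$ about $O$, containing no $Q_i$, on which
$|s|\ge1$. There are $B>0$ and $\gamma_0\in[0,1)$ such that $|b|+|\bn|\le C|s|^B$ and
$|\tau-cs|\le C|s|^{\gamma_0}$ on $U\setminus\{O\}$. As $c\in i\mR$, it follows that
\begin{equation}\label{F}
|F_h|\le C^{h+1}|s|^{B(h+1)}\exp\big(|ct|\,|\im s|+C|t|\,|s|^{\gamma_0}\big)
\qquad\textrm{on }U\setminus\{O\}.
\end{equation}

\smallskip
\noindent{\em Step 2: a series which vanishes on the window.} Define
$$
E_h(z,t):=-\Res_O\frac{F_h(\cdot,t)\,ds}{s-z}.
$$
This is an entire function of $z$, because for $z$ in a bounded set the residue is an
integral over one small circle about $O$. For fixed $h$ and $t$ and large $|z|$, the
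residue theorem on $U$ gives
$$
E_h(z,t)=\sum_{Q\in U,\ s(Q)=z}F_h(Q,t)+O(1/|z|).
$$
Here and below, the points of a fibre of $s$ are counted with multiplicity.

Fix $\gamma\in(\gamma_0,1)$, and a nonzero smooth $\phi$ supported in $[-1,1]$ such that
$|\widehat\phi(z)|\le Ce^{|\im z|-|z|^\gamma}$ for $z\in\mC$. Any bump function of Gevrey
order strictly between $1$ and $1/\gamma$ will do. Let $t\in I$. By \eqref{F} and the
Paley--Wiener theorem, $\widehat\phi(z)E_h(z,t)$ is the Fourier transform of a smooth
function supported in $[-2,2]$. The Poisson summation formula now gives
\begin{equation}\label{poisson}
\sum_{j\in\mZ}\widehat\phi(j)E_h(j,t)e^{ij\,l\cdot y}=0\qquad\textrm{on }\omega\times I.
\end{equation}

\smallskip
\noindent{\em Step 3: a solution close to this series.} Choose $\beta>0$ such that
$1/\beta$ exceeds the order of every pole of $\tau$. At $Q_i$, take a local coordinate
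$\zeta$ in which $s=\zeta^{-a_i}$ or $s=s(Q_i)+\zeta^{a_i}$, with $a_i\ge1$. Let
$U_i:=\{|\zeta|<\varrho_i\}$, where $h^{-\beta}\le\varrho_i\le2h^{-\beta}$. If
$s=\zeta^{-a_i}$, we also require that $\varrho_i^{-a_i}\in\mZ+\frac12$, which is
possible for large $h$. For large $h$ we then have
\begin{itemize}
\item $|\tau|\le h$, $|b|\le C$ and $|\bn|\le h^C$ outside $U\cup\bigcup_iU_i$;
\item $|b|\le Ch^{-\beta}$ and $\dist(s,\mZ)\ge h^{-C}$ on $\partial U_i$, and
$\int_{\partial U_i}|ds|\le h^C$.
\end{itemize}
For $j\in\mZ$, let $W_{h,j}(t)$ be the sum of $F_h(Q,t)$ over all
$Q\notin\bigcup_iU_i$ with $s(Q)=j$. Then $P(jl,d/dt)W_{h,j}=0$. Let $|t|\le T$. We write
$C_T$ for constants which may depend on $T$, but not on $h$ or $j$. The residue theorem
on $X\setminus\bigcup_iU_i$ gives
\begin{equation}\label{close}
|W_{h,j}(t)-E_h(j,t)|\le\sum_i\frac1{2\pi}
\bigg|\int_{\partial U_i}\frac{F_h\,ds}{s-j}\bigg|\le C_T^h\,h^{-\beta h}.
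\end{equation}
Also, by \eqref{F} and the first of the two items above,
$|W_{h,j}(t)|\le C_T^h(1+|j|)^{B(h+1)}e^{C_T|j|^{\gamma_0}}$. Each derivative in $t$
costs a factor $O(h+|j|)$ in this bound. Hence
$$
w^{(h)}(y,t):=\sum_{j\in\mZ}\widehat\phi(j)W_{h,j}(t)e^{ij\,l\cdot y}
$$
is a smooth solution. We have
$\sup_{j}(1+|j|)^{B(h+1)}e^{-|j|^\gamma/2}\le C^hh^{Bh/\gamma}$. Together with
\eqref{poisson} and \eqref{close}, this yields
\begin{equation}\label{bounds}
\sup_{\mR^d\times[-T,T]}|w^{(h)}|\le C_T^h\,h^{Bh/\gamma},\qquad
\sup_{\omega\times(I\cap[-T,T])}|w^{(h)}|\le C_T^h\,h^{-\beta h}.
\end{equation}

\smallskip
\noindent{\em Step 4: a mode which is not small.} The $2\pi$-periodization of $\phi$ is
nonzero and vanishes on an interval, so it is not a trigonometric polynomial. Thus
$\widehat\phi(j)\ne0$ for infinitely many $j\in\mZ$. The map $(s,\tau)$ is injective
outside a finite subset of $X$, and $b\bn$ has finitely many zeros. So we can fix an
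integer $j_0$ with $\widehat\phi(j_0)\ne0$, such that the fibre $s^{-1}(j_0)$ contains
no $Q_i$ and no zero of $b\bn$, and $\tau$ is injective on it. For large $h$, this fibre
misses the discs $U_i$, and
$$
w^{(h)}_{j_0l}(t)=\widehat\phi(j_0)\sum_{s(Q)=j_0}b(Q)^h\,\bn(Q)\,e^{t\tau(Q)}.
$$
These exponentials are linearly independent and do not depend on $h$. Hence
$\sup_{[0,1]}|w^{(h)}_{j_0l}|\ge c_0^h$ for some $c_0>0$ and all large $h$.

Choose $\alpha\in(0,1)$ with $\alpha\beta>(1-\alpha)B/\gamma$. Suppose that
\eqref{stable} held for this $\alpha$, the mode $j_0l$ and $J_0=[0,1]$. Taking $T$ with
$J_1\cup J_2\subset[-T,T]$, we would get from \eqref{bounds} that
$$
c_0^h\le C\,C_T^h\,h^{-(\alpha\beta-(1-\alpha)B/\gamma)h}
$$
for all large $h$. This is impossible, and so (1) fails.

\bigskip
\noindent{\bf (3) $\Rightarrow$ (2) under (a), (b) or (c)}: We have seen that (3) implies
\eqref{rank} for every $\bv$. This settles (a). Suppose now that
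$g^\circ_{\bv,\bu}(1,c)=0$ for some $\bv$, $\bu$, $c$ as above. If the factor $f$ in the
last construction has the form $\tau-cs-c'$, then there are no points $Q_i$. Then
$W_{h,j}(t)=E_h(j,t)$, and by \eqref{poisson} the nonzero solution $w^{(h)}$ vanishes on
$\omega\times I$. This contradicts (3). So it is enough to find such a factor, possibly
for a different $\bv$.

Under (b), let $\mu$ be a minor of $M$. Then $\mu(2\pi is\bu,\tau)$ is either zero, or
the principal part of $\mu(2\pi i(\bv+s\bu),\tau)$. In both cases it is divisible by
$g^\circ_{\bv,\bu}$, and hence by $\tau-cs$. So $\tau-cs$ divides $g_{0,\bu}$.

Under (c), we may take $f=\tau-a(s)$ for a polynomial $a$. Then $f^\circ(1,c)=0$ forces
$a(s)=cs+c'$ for some $c'\in\mC$.
\end{proof}

\begin{remark}
The proof of \eqref{stable} for a given $\bv$ used \eqref{rank} and \eqref{line} only at
that $\bv$. So even when (2) fails, a solution vanishing on $\omega\times I$ can have
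nonzero modes only at those $\bv$ where \eqref{rank} or \eqref{line} fails.
\end{remark}

In the examples, $V=\{0\}$ and the period is $2\pi$ in each coordinate, so that
$2\pi\Lambda=\mZ^d$. We write $k=2\pi\bv$ and $l=2\pi\bu$.

\begin{example}[Ultrahyperbolic equation]\label{ex_ultra}
Let $M=\tau^2-\xi_1^2-\xi_2^2+\sigma\xi_3^2$, with $\sigma>0$. This polynomial is
homogeneous, and $g^\circ_{\bv,\bu}(1,0)=l_1^2+l_2^2-\sigma l_3^2$. So the past on every
window determines $\fB$ if and only if
$$
l_1^2+l_2^2=\sigma l_3^2
$$
has no nonzero integer solution. This is true for $\sigma=3$, and false for $\sigma=2$.
In both cases the functions $\phi(\sqrt\sigma x_1+x_3)$, with $\phi$ a test function, are
nonperiodic solutions which vanish on an open set for all times. \hfill$\Diamond$
\end{example}

\begin{example}[Lower order terms]
Let $M=\tau-i(\xi_1^2+\sigma)(\xi_2^2+\sigma)$, with $\sigma\in\mC$. Then (c) holds, and
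$$
g_{\bv,\bu}=\tau-i\big(\sigma-(k_1+sl_1)^2\big)\big(\sigma-(k_2+sl_2)^2\big).
$$
This has degree at least $2$ in $s$, unless $l_j=0$ and $k_j^2=\sigma$ for some $j$, in
which case it equals $\tau$. So unique continuation from every nonempty open subset of
$\mR^3$ holds in $\fB$ if and only if $\sigma$ is not the square of an integer. Thus no
condition on the principal part of $M$ alone can replace \eqref{line}.
\hfill$\Diamond$
\end{example}

\begin{example}[The exponent $1$]\label{ex_CR}
For $d=1$ and $M=\tau-i\xi$, we have $g^\circ_{\bv,\bu}(1,c)=c+l$. So (2) holds in case
(S). The solutions $(1-e^{ix-t})^h$ have $w_0=1$, and they tend to zero uniformly near
the origin. Hence \eqref{stable} fails there for $\alpha=1$. \hfill$\Diamond$
\end{example}

\begin{example}[Uniqueness without stability]\label{ex_unstable}
For $d=1$ and $M=\xi\tau-1$, we have $g^\circ_{\bv,\bu}=ils\tau$. So (1) and (2) fail in
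both cases. The smooth solutions are the sums $\sum_{k\neq0}c_ke^{ikx-it/k}$ with rapidly
decreasing $c_k$, and they are entire in $t$. If such a sum vanishes near $(x_0,t_0)$,
then it vanishes on $\{x_0\}\times\mR$. Multiplying by $e^{it/k}$ and taking the mean over
$t\in\mR$ gives $c_k=0$. By mollification, (3) holds. A similar effect of accumulating
frequencies is known for the linearized Benjamin--Bona--Mahony equation \cite{Mic}.
\hfill$\Diamond$
\end{example}

\section{Proof of Theorem~\ref{generic}}

\begin{proof}[Proof of Theorem~\ref{generic}]
Put $P(\eta,\tau):=M(2\pi i\eta,\tau)$. By the scaling invariance, the set in (iii) is
the set $\Sigma$ of Lemma~\ref{algebra}. By Theorem~\ref{main}, we may replace statement
(1) by statement (2). The implication (ii) $\Rightarrow$ (i) is clear.

\medskip
\noindent{\bf (i) $\Rightarrow$ (iii)}: Use \eqref{rank} and \eqref{line} at $\bv=0$, and
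apply Lemma~\ref{algebra}(A) to the lattice $\Lambda$.

\medskip
\noindent{\bf (iii) $\Rightarrow$ (ii)}: Take $p$ and $q$ from Lemma~\ref{algebra}(B).
Since $0\in\calC$, the polynomial $p(\eta,0)$ is nonzero. So for each
$l\in\mZ^d\setminus\{0\}$, the product $q(A^{-1}l)\,p(A^{-1}l,0)$ is a nonzero rational
function of $A$. Hence for almost every $A$,
$$
q(\bu)\,p(\bu,0)\ne0\qquad\textrm{for all }\bu\in\Lambda\setminus\{0\}.
$$
Fix such an $A$. As $p$ lies in the ideal of the minors, \eqref{rank} holds for
$\bv\ne0$. It holds for $\bv=0$ by assumption. For $\bv\in\Lambda$ and
$\bu\in\Lambda\setminus\{0\}$, the polynomial $g_{\bv,\bu}$ divides $p(\bv+s\bu,\tau)$.
The principal part of the latter is $p^\circ(s\bu,\tau)$, which does not vanish at
$(1,c)$ for any $c\in\calC$. This gives \eqref{line}.
\end{proof}

\begin{example}
The polynomial in Example~\ref{ex_ultra} satisfies (iii) in case (P), for every
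$\sigma>0$. So for almost every lattice, the past on any window stably determines the
modes. In case (S), the set in (iii) is $\{\eta:\eta_1^2+\eta_2^2\ge\sigma\eta_3^2\}$,
which has interior points. Since (b) holds, there is no lattice for which this equation
has unique continuation from every nonempty open subset of $\mR^4$. \hfill$\Diamond$
\end{example}

\begin{remark}
We have not characterized the uniqueness statement (3) for arbitrary $M$. Condition (2)
is sufficient for it. Our proof shows that it is necessary that \eqref{rank} hold for all
$\bv$, and that no $g_{\bv,\bu}$ with $\bu\in V^\perp$ have a factor $\tau-cs-c'$ with
$c\in\calC$. Example~\ref{ex_unstable} lies between these two conditions. We do not know
whether (3) can always be decided from the restrictions of $M$ to lines of $\Lambda$.
\end{remark}

\end{document}
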